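\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}

\begin{document}

\title{The exact damping threshold of an inertial Tikhonov regularized dynamical system in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Banach framework, we study the inertial Tikhonov regularized system that Tan, Hu and Fang attached to a maximally comonotone operator on a Hilbert space. The system has two damping parameters, $\gamma$ and $\delta$, and we ask for which of them it works in every norm. Let $c_*=0.7968\ldots$ be the positive root of $c=1-e^{-2c}$, and let the regularization parameter vanish slowly, for instance as $t^{-q}$ with $0<q<2$. If $\gamma(\gamma-\delta)<c_*$, all trajectories follow the Tikhonov curve in every Banach space, with explicit rates, and they converge strongly in every uniformly smooth space. If $\gamma(\gamma-\delta)>c_*$, there is an unbounded trajectory in a finite-dimensional $\ell^p$ space with $1<p<\infty$. At the critical order $t^{-2}$ the threshold is different, and $1/2$ takes the place of $c_*$.
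\end{abstract}

\section{Introduction}

In what follows, $X$ is a real Banach space with norm $\|\cdot\|$. Given a point-to-set operator $\A:X\to2^X$ with $\zer\A:=\A^{-1}(0)\neq\emptyset$, we are concerned with the inclusion
\begin{equation}\label{prob}
0\in\A(x).
\end{equation}

When $X$ is a Hilbert space, a vanishing Tikhonov term $\epsilon(t)x(t)$ steers many dynamical systems to the solution of \eqref{prob} of minimum norm. For $\A=\nabla f$ with $f$ convex, Attouch and Czarnecki \cite{AC} proved this for the heavy ball system. Attouch and L\'aszl\'o \cite{AL} tied the damping to the Tikhonov parameter,
$$\ddot x(t)+\delta\sqrt{\epsilon(t)}\,\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0,$$
and Attouch et al.\ \cite{ABCR} obtained the strong convergence of its trajectories. The critical order $\epsilon(t)\asymp t^{-2}$ is treated in the recent preprint \cite{Ball}. For maximally monotone operators, the flow
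$$-\dot x(t)\in\A(x(t))+\epsilon(t)x(t)$$
was analysed by Cominetti et al.\ \cite{CPS} and, with rates, by Bo\c t and Nguyen \cite{BN}. Second order systems with a Newton-like term appear in \cite{BCL,CL}. For a maximally comonotone operator $\A$ with Yosida regularization $\A_\eta$, Tan, Hu and Fang \cite{THF} proposed
\begin{equation}\label{DS}
\ddot x(t)+\delta\sqrt{\epsilon(t)}\,\dot x(t)+\frac{1}{\gamma\sqrt{\epsilon(t)}}\frac{d}{dt}\big(\A_\eta x(t)+\epsilon(t)x(t)\big)+\A_\eta x(t)+\epsilon(t)x(t)=0.
\end{equation}
Assuming $\gamma<\delta<\gamma+\gamma/(\frac12\gamma^2+1)$ and conditions on $\dot\epsilon$ and $\ddot\epsilon$, they proved strong convergence, and they gave rates for $\epsilon(t)=t^{-q}$ with $0<q<1$. See \cite{TD} for later work on inertial dynamics for comonotone inclusions.

All these results rest on the scalar product. Many operators of interest, such as the Shapley operators of stochastic games, are nonexpansive only for a non-Euclidean norm. First order theory is not much affected by this. Vigeral \cite{Vig} showed that a slowly regularized first order flow governed by a nonexpansive map follows the curve of regularized solutions in every Banach space. Reich \cite{Reich} showed that the Tikhonov curve converges in every uniformly smooth space. Since no scalar product occurs in \eqref{DS}, one may ask:
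\begin{center}
\emph{For which $\gamma$ and $\delta$ does the inertial system \eqref{DS} work in every norm?}
\end{center}
We have not found this question in the literature. To state the answer, let $x_\mu$ be the zero of $\A_\eta+\mu Id$, put
\begin{equation}\label{par}
c:=\gamma(\gamma-\delta),\qquad \theta(t):=\frac1\gamma\,\frac{d}{dt}\frac{1}{\sqrt{\epsilon(t)}},
\end{equation}
and let $c_*=0.7968\ldots$ be the unique positive solution of
$$c_*=1-e^{-2c_*}.$$
\begin{itemize}
\item[(a)] If $\theta(t)\to0$ and $c<c_*$, then $\|x(t)-x_{\epsilon(t)}\|\to0$ in every Banach space, and $x(t)$ converges strongly in every uniformly smooth space (Theorem \ref{main}).
\item[(b)] If $\theta(t)\to0$ and $c>c_*$, then \eqref{DS} has an unbounded trajectory for some operator with a unique zero on a finite-dimensional space that is uniformly smooth and uniformly convex (Theorem \ref{blow}).
\item[(c)] If $\epsilon(t)$ is a multiple of $t^{-2}$, then $\theta$ is a constant, which has to be less than $\frac12$. Convergence of the Tikhonov curve then forces convergence of the trajectories in every Banach space if $c-\gamma^2\theta<\frac12$, and it does not if $c-\gamma^2\theta>\frac12$ (Theorems \ref{crit} and \ref{critex}).
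\end{itemize}
The two equality cases, $c=c_*$ and $c-\gamma^2\theta=\frac12$, are not decided here. The parameters of \cite{THF} satisfy $c<0$, so (a) covers all of them, and it comes with better rates (Theorem \ref{rates}). Hilbert spaces tolerate every $c<1$ (Remark \ref{hilbert}), so the instability for $c_*<c<1$ is caused by the norm alone.

We use no quadratic energy. Instead we compare the trajectory with its own time shifts, and measure the shift by $h$ against a concave modulus $\omega(h)$. This modulus is an explicit eigenfunction of an integral operator, with eigenvalue $1/c_*$. The same eigenfunction generates the counterexample. The closest earlier work in method is that of Bravo and Cominetti \cite{BC} on the Krasnosel'ski\u\i--Mann iteration. They bound all mutual distances between iterates recursively, and prove tightness by prescribing an orbit in $\ell^\infty$ and extending the map. We borrow this strategy. Prescribed cycles were also used to disprove convergence of the heavy ball method in \cite{GTD}.

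Section \ref{S2} collects the notions that replace the Hilbert space ones. Section \ref{S3} deals with well-posedness and puts \eqref{DS} in a first order form. Section \ref{S4} proves (a). Section \ref{S5} specializes to powers of $t$, including the critical one. Section \ref{S6} contains the counterexamples.

\section{Preliminaries}\label{S2}

For $\A:X\to2^X$ and $\eta>0$ we write $J^\A_\eta=(Id+\eta\A)^{-1}$ and $\A_\eta=\frac1\eta(Id-J_\eta^\A)$. Thus $u\in\A_\eta x$ if and only if $u\in\A(x-\eta u)$. An operator $B:X\to2^X$ is \emph{accretive} if
$$\|x-y\|\le\|x-y+r(u-v)\|\qquad\text{for all }r>0\text{ and }(x,u),(y,v)\in\gra B.$$
It is \emph{$m$-accretive} if moreover $Id+rB$ is onto for all $r>0$. In that case $J^B_r:X\to X$ is nonexpansive. If $T:X\to X$ is nonexpansive, every positive multiple of $Id-T$ is $m$-accretive.

We write $\ell^p_N$ for $\R^N$ with the norm $\|\cdot\|_p$. By McShane's theorem \cite{McS}, applied to each coordinate, a Lipschitz map from a subset of $\ell_N^\infty$ into $\ell^\infty_N$ extends to $\ell^\infty_N$ with the same Lipschitz constant.

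\begin{definition}\label{com}
Let $\rho\in\R$. An operator $\A:X\to2^X$ is \emph{maximally $\rho$-comonotone} if the operator $B$ with $\gra B=\{(x-\rho u,u):(x,u)\in\gra\A\}$ is $m$-accretive.
\end{definition}

In a Hilbert space, $B$ is accretive exactly when $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ on $\gra\A$. By Minty's theorem, Definition \ref{com} is then the notion of \cite{BMW} used in \cite{THF}. For a given $\rho$, every $m$-accretive $B$ arises from exactly one $\A$.

\begin{proposition}\label{basic}
Let $\A$ be maximally $\rho$-comonotone with $\zer\A\ne\emptyset$. Let $\eta>\max\{-\rho,0\}$, $\lambda:=\eta+\rho$ and $R:=\operatorname{dist}(0,\zer\A)$.
\begin{itemize}
\item[(i)] $\A_\eta=B_\lambda$. Hence $\A_\eta:X\to X$ is Lipschitz continuous and $m$-accretive, and $\zer\A_\eta=\zer\A$.
\item[(ii)] For $\mu>0$, the operator $\A_\eta+\mu Id$ has a unique zero $x_\mu$, and
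\begin{equation}\label{res}
\|x-x_\mu\|\le\|x+\mu^{-1}\A_\eta x\|\quad\text{for all }x\in X,\qquad\|x_\mu\|\le2R.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
We have $u\in\A(x-\eta u)$ if and only if $u\in B(x-\lambda u)$, which gives (i). The point $x_\mu$ is the fixed point of the strict contraction $(1+\lambda\mu)^{-1}J^B_\lambda$. The first inequality in \eqref{res} is the accretivity of $\A_\eta$ with $r=1/\mu$. The second follows from it by taking $x\in\zer\A$.
\end{proof}

\begin{proposition}[Reich \cite{Reich}]\label{reich}
Let $X$ be uniformly smooth and let $F$ be $m$-accretive with $\zer F\neq\emptyset$. For every $y\in X$, $J_r^Fy$ converges strongly to $Qy$ as $r\to+\infty$, where $Q$ is the sunny nonexpansive retraction of $X$ onto $\zer F$.
\end{proposition}

With $F=\A_\eta$ and $y=0$, this gives $x_\mu\to Q0$ as $\mu\to0$. In a Hilbert space, $Q0$ is the zero of minimum norm. The next estimate is standard (cf.\ Kato \cite{Kato}).

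\begin{lemma}\label{comp}
Let $F:X\to X$ be accretive, let $\gamma,m>0$, $a:[r,s]\to[0,+\infty)$ and $y_1,y_2\in C^1([r,s];X)$. Put $f_i=\gamma^2y_i'+my_i+aFy_i$ and $E=e^{-m(s-r)/\gamma^2}$. Then
$$\|y_1(s)-y_2(s)\|\le E\|y_1(r)-y_2(r)\|+\frac{1-E}{m}\sup_{[r,s]}\|f_1-f_2\|.$$
\end{lemma}

\begin{proof}
Let $y=y_1-y_2$ and $f=f_1-f_2$. At each point of $(r,s]$ we have, as $h\downarrow0$,
$$\|y(\cdot-\gamma^2h)\|=\|(1+mh)y+ha(Fy_1-Fy_2)-hf\|+o(h)\ge(1+mh)\|y\|-h\|f\|+o(h).$$
So the upper left Dini derivative of the continuous function $\|y\|$ is at most $\gamma^{-2}(\sup\|f\|-m\|y\|)$. Integrating gives the claim.
\end{proof}

\section{Existence and uniqueness of solutions}\label{S3}

Our standing hypotheses are
$$(H)\quad\begin{cases}
\A:X\to2^X\text{ is maximally $\rho$-comonotone and }\zer\A\neq\emptyset;\\
\rho\in\R,\quad\eta>\max\{-\rho,0\},\quad\gamma>0,\quad\delta>0,\quad t_0>0;\\
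\epsilon:[t_0,+\infty)\to(0,+\infty)\text{ is $C^1$, nonincreasing and tends to }0;\\
\text{the function $\theta\ge0$ in \eqref{par} is bounded.}
\end{cases}$$
We write $F:=\A_\eta$. A Lipschitz curve in a Banach space may be nowhere differentiable, so the two highest order terms of \eqref{DS} have to be kept together, as in \cite{AABR,THF}.

\begin{definition}
A function $x:[t_0,+\infty)\to X$ is a \emph{trajectory} of \eqref{DS} if $x$ and $y:=\dot x+\frac{1}{\gamma\sqrt\epsilon}(Fx+\epsilon x)$ are of class $C^1$ and
\begin{equation}\label{weak}
\dot y+\delta\sqrt\epsilon\,\dot x+(1-\theta)(Fx+\epsilon x)=0.
\end{equation}
\end{definition}

Equation \eqref{weak} is \eqref{DS} at every time where $Fx(t)$ is differentiable. If $X$ is reflexive, this is almost every time.

We use the new time variable
$$s=s(t):=\gamma\int_{t_0}^t\sqrt{\epsilon(\tau)}\,d\tau.$$
Since $\theta$ is bounded, $\epsilon^{-1/2}$ grows at most linearly, and so $s$ ranges over $[0,+\infty)$. Functions of $t$ are regarded as functions of $s$ under the same name, and a prime denotes $d/ds$. In particular $\epsilon'=-2\theta\epsilon$.

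\begin{theorem}\label{exist}
Under $(H)$, a function $x$ is a trajectory of \eqref{DS} if and only if $(x,z)$ is, for some $z$, a $C^1$ solution of
\begin{equation}\label{FO}
\gamma^2x'+x+\frac1\epsilon Fx=z,\qquad z'+(1-2\theta)z=(c-\gamma^2\theta)x'.
\end{equation}
For any position and velocity prescribed at any time $t_1\ge t_0$, there is exactly one trajectory.
\end{theorem}

\begin{proof}
Put $z=\gamma y/\sqrt\epsilon$. Since $\dot x=\gamma\sqrt\epsilon\,x'$, the definition of $y$ is the first equation in \eqref{FO}. Moreover $z'=\dot y/\epsilon+\theta z$, so \eqref{weak} reads
$$z'=-\gamma\delta x'-(1-\theta)(z-\gamma^2x')+\theta z,$$
which is the second equation. Solved for $(x',z')$, the system \eqref{FO} has a continuous right-hand side that is globally Lipschitz in $(x,z)$, uniformly on compact time intervals. The Cauchy--Lipschitz theorem applies in both directions of time.
\end{proof}

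\section{Convergence analysis}\label{S4}

To see what is at stake, set $\theta=0$ in \eqref{FO} and eliminate $z$. Formally,
$$\gamma^2x'(s)+(1-c)x(s)+\frac1\epsilon Fx(s)=-c\int_0^\infty e^{-r}x(s-r)\,dr.$$
A direct use of the triangle inequality needs $|c|<1-c$, that is, $c<\frac12$. To go further we introduce, for $h\ge0$,
\begin{equation}\label{omega}
\omega(h):=\log\frac{1-c_*e^{-h}}{1-c_*},\qquad k(h):=\int_0^he^{-r}\omega'(r)\,dr=e^{-h}\omega(h)+\int_0^he^{-r}\omega(r)\,dr.
\end{equation}

\begin{lemma}\label{eig}
The function $\omega$ is increasing and concave, with $\omega(0)=0$ and $\omega(+\infty)=2c_*$. Moreover
\begin{equation}\label{id}
\omega(h)=c_*\big(1-e^{-h}+k(h)\big),\qquad\frac{\omega(h)}{2c_*}\le k(h)\le1=\int_0^\infty e^{-r}\omega(r)\,dr.
\end{equation}
\end{lemma}

\begin{proof}
The derivative $\omega'(h)=c_*/(e^h-c_*)$ is positive and decreasing, and $\omega(+\infty)=-\log(1-c_*)=2c_*$. Integrating $\omega'=c_*e^{-h}(1+\omega')$ gives the first identity. Letting $h\to+\infty$ in it gives $k(+\infty)=1$. The quotient $k(h)/(1-e^{-h})$ is a weighted mean of the decreasing function $\omega'$ over $[0,h]$, so it decreases to $1$. Hence $1-e^{-h}\le k(h)$, and $\omega\le2c_*k$.
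\end{proof}

From now on we write $\Delta_hy(s):=y(s)-y(s-h)$.

\begin{theorem}\label{est}
Under $(H)$, assume that $c<c_*$. There are $\theta_0,\beta,C>0$, depending only on $\gamma$ and $\delta$, with the following property. If $\theta\le\theta_0$ on $[t_1,+\infty)$, then for every trajectory $x$ there is a constant $C_x$ such that, for all $t\ge t_1$,
\begin{multline*}
\|x(t)-x_{\epsilon(t)}\|+\frac{\|\dot x(t)\|}{\sqrt{\epsilon(t)}}+\frac{\|\A_\eta x(t)+\epsilon(t)x(t)\|}{\epsilon(t)}\\
\le C_xe^{-\beta s(t)}+CR\sup_{t_1\le\tau\le t}e^{-\beta(s(t)-s(\tau))}\theta(\tau).
\end{multline*}
\end{theorem}

\begin{proof}
We work in the time $s$. The letter $C$ denotes constants that depend only on $\gamma$ and $\delta$. Put $v=Fx/\epsilon$. By \eqref{res} and \eqref{FO},
\begin{equation}\label{ap}
\|x-x_\epsilon\|\le\|x+v\|\le\|z\|+\gamma^2\|x'\|,\qquad\|v\|\le2\|x+v\|+2R.
\end{equation}
It is therefore enough to estimate $\|x'\|+\|z\|$. The second equation in \eqref{FO} is
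\begin{equation}\label{zg}
z'+z=cx'+g,\qquad g:=\theta(2z-\gamma^2x').
\end{equation}
We shall find $\ell>1$ and $\alpha_1<1$, depending only on $\gamma$ and $\delta$, and a locally bounded function $W$ on $[\ell,+\infty)$, such that $\|x'\|+\|z\|\le CW$ and, for every $s\ge2\ell$,
\begin{equation}\label{delay}
W(s)\le\alpha_1\overline W+C\mathcal E,\qquad\text{where}\quad\overline W:=\sup_{[s-\ell,s]}W,\quad\mathcal E:=(\overline W+R)\sup_{[s-\ell,s]}\theta.
\end{equation}

\emph{Step 1: comparison with a time shift.} Suppose that $\|x'\|+\|z\|\le CW$, and fix $s\ge2\ell$. By \eqref{ap} and $\epsilon'=-2\theta\epsilon$, whenever $s-\ell\le r-h\le r\le s$ we have
$$\|g(r)\|\le C\mathcal E,\qquad\Big\|\frac{Fx(r)}{\epsilon(r)}-\frac{Fx(r)}{\epsilon(r-h)}\Big\|=\Big(1-\frac{\epsilon(r)}{\epsilon(r-h)}\Big)\|v(r)\|\le Ch\mathcal E.$$
Let $m\ge1$ and $0<h\le\ell-1$. Apply Lemma \ref{comp} on $[s-1,s]$ with $y_1=x$, $y_2=x(\cdot-h)$ and $a=1/\epsilon(\cdot-h)$. With $E=e^{-m/\gamma^2}$ this gives
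\begin{equation}\label{shift}
\|\Delta_hx(s)\|\le E\|\Delta_hx(s-1)\|+\frac{1-E}{m}\sup_{[s-1,s]}\big\|\Delta_h\big(z+(m-1)x\big)\big\|+Ch\mathcal E.
\end{equation}

\emph{Step 2: the case $c\le0$.} Take $\ell=2$, $m=1-c$ and $W=\max\{\|x'\|,\|z\|/(|c|+\frac12)\}$. By \eqref{zg}, $(z-cx)'=g-z$. Dividing \eqref{shift} by $h$ and letting $h\to0$, we get
$$\|x'(s)\|\le\Big(E+(1-E)\frac{|c|+\frac12}{|c|+1}\Big)\overline W+C\mathcal E.$$
Integrating \eqref{zg} over $[s-1,s]$ gives $\|z(s)\|\le(|c|+\frac1{2e})\overline W+C\mathcal E$. These two inequalities imply \eqref{delay}.

\emph{Step 3: the case $0<c<c_*$.} Put $\alpha=\frac12(1+c/c_*)<1$, and define $h_0>0$ by $e^{-h_0}=1-\alpha$. Take $\ell=h_0+1$, $m=1$ and
$$W(r)=\max\Big\{\sup_{0<h\le h_0}\frac{\|\Delta_hx(r)\|}{\omega(h)},\ \frac{\|z(r)\|}{c_*}\Big\}.$$
Since $h\le C\omega(h)$ on $[0,h_0]$ and $x$ is $C^1$, the function $W$ is locally bounded. Also $\|x'\|\le\omega'(0)W$.

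Let $r\in[s-1,s]$ and $0<h\le h_0$. Variation of constants in \eqref{zg} and an integration by parts give
$$z(r)-e^{-h}z(r-h)=c\Big(e^{-h}\Delta_hx(r)+\int_0^he^{-\tau}\Delta_\tau x(r)\,d\tau\Big)+\int_0^he^{-\tau}g(r-\tau)\,d\tau.$$
By \eqref{omega}, the right-hand side has norm at most $ck(h)\overline W+Ch\mathcal E$. For $r=s$ and $h=h_0$, using $k\le1$, we obtain
\begin{equation}\label{zb}
\|z(s)\|\le(c_*e^{-h_0}+c)\overline W+C\mathcal E=\alpha c_*\overline W+C\mathcal E.
\end{equation}
For general $r$ and $h$, using \eqref{id}, we obtain
\begin{align*}
\|\Delta_hz(r)\|&\le\big(c_*(1-e^{-h})+ck(h)\big)\overline W+Ch\mathcal E\\
&=\big(\omega(h)-(c_*-c)k(h)\big)\overline W+Ch\mathcal E\le\alpha\,\omega(h)\overline W+Ch\mathcal E.
\end{align*}
Inserting this in \eqref{shift} yields $\|\Delta_hx(s)\|/\omega(h)\le(E+(1-E)\alpha)\overline W+C\mathcal E$. Together with \eqref{zb}, this proves \eqref{delay}.

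\emph{Step 4: conclusion.} We argue as for Halanay's inequality \cite{Hal}. Choose $\theta_0$ so that $\alpha_1+C\theta_0<1$, with $C$ from \eqref{delay}. Then choose $\beta>0$ so that $\alpha_2:=(\alpha_1+C\theta_0)e^{\beta\ell}<1$. Let $s_1=s(t_1)$ and $U(s)=\sup_{s_1+\ell\le r\le s}e^{\beta r}W(r)$, which is finite. By \eqref{delay}, for $s\ge s_1+2\ell$,
$$U(s)\le U(s_1+2\ell)+\alpha_2U(s)+CR\sup_{s_1\le r\le s}e^{\beta r}\theta(r).$$
We absorb $\alpha_2U(s)$ into the left-hand side and use \eqref{ap} and $\dot x=\gamma\sqrt\epsilon\,x'$. The compact interval $[s_1,s_1+2\ell]$ is covered by enlarging $C_x$.
\end{proof}

\begin{theorem}\label{main}
Under $(H)$, assume that
$$\gamma(\gamma-\delta)<c_*\qquad\text{and}\qquad\lim_{t\to+\infty}\frac{d}{dt}\frac1{\sqrt{\epsilon(t)}}=0.$$
Then every trajectory of \eqref{DS} satisfies, as $t\to+\infty$,
$$\|x(t)-x_{\epsilon(t)}\|\to0,\qquad\|\dot x(t)\|=o\big(\sqrt{\epsilon(t)}\big),\qquad\|\A_\eta x(t)+\epsilon(t)x(t)\|=o(\epsilon(t)).$$
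If $X$ is uniformly smooth, then $x(t)$ converges strongly to $x^*=Q0$, where $Q$ is the sunny nonexpansive retraction onto $\zer\A$, and $\A_\eta x(t)/\epsilon(t)\to-x^*$.
\end{theorem}

\begin{proof}
Theorem \ref{est} applies for large $t_1$. Its right-hand side tends to zero because $\theta(t)\to0$ and $s(t)\to+\infty$. The last assertion follows from Proposition \ref{reich}.
\end{proof}

\begin{remark}
We have used only that $F$ is a positive multiple of $Id-T$, where $T$ is nonexpansive and has a fixed point. The results of Sections \ref{S4} and \ref{S5} therefore also hold with $Id-T$ in place of $\A_\eta$.
\end{remark}

\begin{remark}\label{hilbert}
For comparison, the usual energy method shows that nothing happens at $c_*$ in a Hilbert space. Let $0<c<1$ and $\theta\to0$. Differentiating the first equation in \eqref{FO} gives, almost everywhere,
$$\gamma^2x''+(1-c)x'+\epsilon^{-1}(Fx)'=-z+g-2\theta v,\qquad\langle(Fx)',x'\rangle\ge0.$$
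By \eqref{ap} and \eqref{zg}, the function $V=c\gamma^2\|x'\|^2+\|z\|^2$ satisfies
$$\tfrac12V'\le-c(1-c)\|x'\|^2-\|z\|^2+C\theta(V+R^2).$$
Hence $V\to0$ and $x(t)\to x^*$.
\end{remark}

\section{Particular cases}\label{S5}

\begin{theorem}\label{rates}
Under $(H)$, let $\epsilon(t)=t^{-q}$ with $0<q<2$, and assume that $\gamma(\gamma-\delta)<c_*$. Then every trajectory satisfies
$$\|x(t)-x_{\epsilon(t)}\|=O\big(t^{\frac q2-1}\big),\qquad\|\dot x(t)\|=O\big(t^{-1}\big),\qquad\|\A_\eta x(t)+\epsilon(t)x_{\epsilon(t)}\|=O\big(t^{-\frac q2-1}\big).$$
In particular $\|\A_\eta x(t)\|=O(t^{-q})$.
\end{theorem}

\begin{proof}
Here $\theta(t)=\frac{q}{2\gamma}t^{q/2-1}$ and $s(t)=\frac{2\gamma}{2-q}\big(t^{1-q/2}-t_0^{1-q/2}\big)$. Thus $e^{\beta s(t)}\theta(t)$ eventually increases to $+\infty$, and the bound in Theorem \ref{est} is $O(\theta(t))$.
\end{proof}

In Hilbert spaces, \cite{THF} bounds $\|x(t)-x_{\epsilon(t)}\|^2$ by $O(t^{q/2-1})$ for $0<q<\frac23$ and by $O(t^{2q-2})$ for $\frac23\le q<1$. Theorem \ref{rates} gives $O(t^{q-2})$, which is smaller in both ranges.

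We turn to $q=2$. Here $\theta$ is a constant, and we write
\begin{equation}\label{q2}
\epsilon(t)=\frac1{(\gamma\theta t)^2},\qquad b:=1-2\theta>0,\qquad\hat c:=c-\gamma^2\theta.
\end{equation}
The condition $b>0$ cannot be dropped. Indeed, for $\A=0$ the system \eqref{FO} becomes $\gamma^2x''+(1+b\gamma^2-\hat c)x'+bx=0$, which has a nonnegative characteristic root if $b\le0$.

The next statement is of Tauberian type. Its proof freezes the parameter on short intervals, in the spirit of \cite{Zil}.

\begin{theorem}\label{crit}
Under $(H)$ and \eqref{q2}, assume that $\hat c<\frac12$. If $x_\mu$ converges strongly to some $x^*$ as $\mu\to0$, in particular if $X$ is uniformly smooth, then every trajectory converges strongly to $x^*$.
\end{theorem}

\begin{proof}
By continuity, $Fx^*=0$. Put $m=1-\hat c>|\hat c|$ and $w=z-\hat c(x-x^*)$. Then \eqref{FO} reads
$$\gamma^2x'+mx+\frac1\epsilon Fx=w-\hat cx^*,\qquad w'+bw=-b\hat c(x-x^*).$$
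Let $U(s)=\sup_{[0,s]}\|x-x^*\|$. The second equation gives $\|w(s)\|\le\|w(0)\|+|\hat c|U(s)$. Lemma \ref{comp}, with $y_1=x$, $y_2\equiv x^*$ and $a=1/\epsilon$, then gives
$$U(s)\le U(0)+\frac1m\big(\|w(0)\|+\|x^*\|+|\hat c|U(s)\big).$$
Hence $D:=\limsup_{s\to+\infty}\|x(s)-x^*\|$ is finite. The second equation now gives $\limsup\|w\|\le|\hat c|D$.

Fix $h>0$ and apply Lemma \ref{comp} on $[s-h,s]$, this time with the constant function $y_2\equiv x_{\epsilon(s)}$. On that interval,
$$(f_1-f_2)(r)=w(r)+\hat c\,(x_{\epsilon(s)}-x^*)-\big(1-e^{-2\theta(s-r)}\big)x_{\epsilon(s)}.$$
Letting $s\to+\infty$, we get $D\le ED+\frac{1-E}m\big(|\hat c|D+2\theta h\|x^*\|\big)$ with $E=e^{-mh/\gamma^2}<1$. So $(m-|\hat c|)D\le2\theta h\|x^*\|$. Since $h$ is arbitrary, $D=0$.
\end{proof}

If $c<c_*$ and $\theta\le\theta_0$, Theorem \ref{est} also applies to \eqref{q2}. It gives $\|\dot x(t)\|=O(t^{-1})$ and $\|\A_\eta x(t)\|=O(t^{-2})$ in every Banach space.

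\section{Counterexamples}\label{S6}

In this section we show that the constants $c_*$ and $\frac12$ cannot be increased. In both cases we first prescribe a curve $x$ on a half-line $[s_1,+\infty)$ and solve the second equation of \eqref{FO} for $z$. We then build an $m$-accretive operator $B$ such that
\begin{equation}\label{goal}
B_\lambda x(s)=\epsilon(s)v(s)\quad\text{for }s\ge s_1,\qquad\text{where }v:=z-x-\gamma^2x'\text{ and }\lambda=\eta+\rho.
\end{equation}
By Theorem \ref{exist}, $x$ extends to a trajectory of \eqref{DS} for the operator $\A$ that corresponds to $B$ in Definition \ref{com}.

Assume first that $c>c_*$. For a bounded Lipschitz function $f:\R\to\R$, put
$$|f|_\omega:=\max\Big\{\frac{\sup|f|}{c_*},\ \sup_{s\in\R,\,h>0}\frac{|\Delta_hf(s)|}{\omega(h)}\Big\}.$$
This norm is translation invariant and equivalent to $\sup|f|+\operatorname{Lip}f$. Define
$$Mf(s):=\int_0^\infty e^{-r}f(s-r)\,dr,\qquad Lf:=c(f-Mf)-f.$$
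These operators commute with translations, and $(Mf)'=f-Mf$. The norm of $L$ is at most $\Lambda:=2c+1$, both for $|\cdot|_\omega$ and for the $C^j$ norms. For $\nu>0$ put
$$D_{s,h}f:=f(s)-e^{-\nu h}f(s-h),\qquad d(h):=\min\big\{\omega(h)+c_*\nu h,\ c_*(1+e^{-\nu h})\big\}.$$
Then
\begin{equation}\label{dual}
|D_{s,h}f|\le d(h)\,|f|_\omega.
\end{equation}

\begin{lemma}\label{family}
Let $c>c_*$. There are $a,\kappa,K,\nu_0>0$, depending only on $c$, with the following property. For each $\nu\in(0,\nu_0]$ there is $P>0$ such that the set
$$\mathcal F=\big\{f\in C^3(\R):\ f\text{ is $P$-periodic},\ \|f\|_{C^3}\le K,\ |f-aLf|_\omega\le1\big\}$$
satisfies
$$\Phi(h):=\sup_{f\in\mathcal F}|D_{0,h}f|\ge(1+\kappa)\,d(h)\qquad\text{for all }h>0.$$
\end{lemma}

\begin{proof}
\emph{Step 1: extremal functions.} Let $\sigma=c/c_*-1>0$. For $h>0$ define
$$g_h(s)=-c_*+\max\big\{\omega\big((-h-s)^+\big),\ \omega(h)-\omega(|s|)\big\},\qquad g_\infty(s)=c_*-\omega(|s|).$$
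Since $\omega$ is increasing, subadditive and bounded by $2c_*$, these functions have $|\cdot|_\omega\le1$. The function $Z=g_h-Mg_h$ satisfies $Z'+Z=g_h'$ almost everywhere. By \eqref{id} we have $Z(-h)=-1$, and then $Z(0)=-e^{-h}+k(h)$. So $\Delta_hZ(0)=\omega(h)/c_*$. Likewise $(g_\infty-Mg_\infty)(0)=1$. Hence
$$\Delta_hg_h(0)=\omega(h),\quad\Delta_hLg_h(0)=\sigma\omega(h),\qquad g_\infty(0)=c_*,\quad Lg_\infty(0)=\sigma c_*.$$
Define $a$, the operator $S$ and $\kappa>0$ by
$$a=\frac{\sigma}{2\Lambda^2},\qquad S=\frac{Id+aL}{1+a^2\Lambda^2},\qquad1+4\kappa=\frac{1+a\sigma}{1+a^2\Lambda^2}.$$
Since $(Id-aL)(Id+aL)=Id-a^2L^2$, we obtain
\begin{equation}\label{ext}
|(Id-aL)Sg|_\omega\le|g|_\omega\ \text{ for all }g,\qquad\frac{\Delta_hSg_h(0)}{\omega(h)}=\frac{Sg_\infty(0)}{c_*}=1+4\kappa.
\end{equation}

\emph{Step 2: smoothing and superposition.} Let $\mathcal D=\{g\in C_c^\infty(\R):|g|_\omega<1\}$. We need two facts.

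(A) If $|g|_\omega\le1$, there are $g^n\in\mathcal D$ with $Sg^n\to Sg$ pointwise. To see this, let $\chi_n(s)=\big(c_*-\omega((|s|-n)^+)\big)^+$. The function $\max\{-\chi_n,\min\{g,\chi_n\}\}$ has compact support, has norm at most $1$, and equals $g$ on $[-n,n]$. Mollify it at scale $1/n$ and multiply by $1-1/n$. The resulting functions $g^n$ converge to $g$ boundedly and pointwise, which suffices.

(B) Let $g\in\mathcal D$ and $G=\sum_ne_n\,g(\cdot-s_n)$, where $e_n=\pm1$ and the points $s_n$ are at mutual distance at least $l$. If $l$ is large enough in terms of $g$, then $|G|_\omega\le1$ and $\|SG\|_{C^3}\le(1+a\Lambda)\|g\|_{C^3}$. Moreover $e_nSG(s_n+\cdot)\to Sg$ in $C^1$ on compact sets as $l\to+\infty$, uniformly in $n$, in the points and in the signs.

Indeed, for large $l$ the supports of the terms are more than $l/2$ apart. An increment over a length $h\le l/2$ then involves at most one term. An increment over a length $h>l/2$ is at most $2c_*|g|_\omega$, which is less than $\omega(l/2)$ for large $l$. Finally, $e_nG(s_n+\cdot)-g$ is bounded by $c_*$ and vanishes on $[-l/2,l/2]$. So its image under $S$ is $O(e^{-l/2})$ in $C^1$ on any fixed compact set.

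By \eqref{ext}, each such function $f=SG$ satisfies $|f-aLf|_\omega\le1$.

\emph{Step 3: periodic functions.} By \eqref{ext} and (A), there is $\hat g\in\mathcal D$ with $S\hat g(0)>(1+3\kappa)c_*$. Apply (B) to
$$G=\sum_{n\in\mathbb Z}\big(\hat g(\cdot-nP)-\hat g(\cdot+h-nP)\big).$$
We find $h_1>0$ such that, whenever $h_1\le h\le P/2$, the $P$-periodic function $f=SG$ obeys the bounds in (B) and
\begin{equation}\label{far}
f(0)\ge(1+2\kappa)c_*,\qquad f(-h)\le-(1+2\kappa)c_*.
\end{equation}

For $f\in C^1$ put $q_h(f)=\Delta_hf(0)/\omega(h)$ if $0<h\le h_1$, and $q_0(f)=f'(0)/\omega'(0)$. Then $q_h(f)$ is continuous in $h$, and $|q_h(f)|\le\frac{h_1}{\omega(h_1)}\sup_{[-h_1,0]}|f'|$.

For each $h\in[0,h_1]$ there is $g\in\mathcal D$ with $q_h(Sg)>1+3\kappa$. For $h>0$ this follows from \eqref{ext} and (A). For $h=0$, choose $h'>0$ so small that $(1+4\kappa)\omega(h')>(1+3\kappa)\omega'(0)h'$. By (A), some $g\in\mathcal D$ has $\Delta_{h'}Sg(0)>(1+3\kappa)\omega'(0)h'$. By the mean value theorem, a translate of this $g$ will do.

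By compactness, finitely many $g\in\mathcal D$ serve for all $h\in[0,h_1]$. Apply (B) to their $P$-periodizations. We find $P_0\ge2h_1$ and a constant $K$, independent of $P$, such that for every $P\ge P_0$ the functions in \eqref{far} belong to $\mathcal F$ and
\begin{equation}\label{near}
\sup_{f\in\mathcal F}\Delta_hf(0)\ge(1+2\kappa)\,\omega(h)\qquad\text{for }0<h\le h_1.
\end{equation}

\emph{Step 4: choice of $\nu_0$ and $P$.} For $0<h\le h_1$ we have $\omega(h)\ge h\,\omega(h_1)/h_1$. So there is $\nu_0>0$, independent of $P$, such that for $\nu\le\nu_0$ inequality \eqref{near} gives
$$\Phi(h)\ge(1+2\kappa)\omega(h)-K\nu h\ge(1+\kappa)\big(\omega(h)+c_*\nu h\big).$$
For $h_1\le h\le P/2$, \eqref{far} gives $\Phi(h)\ge(1+2\kappa)c_*(1+e^{-\nu h})$. For $h\ge P/2$, any function from \eqref{far} gives $\Phi(h)\ge(1+2\kappa)c_*-Ke^{-\nu P/2}$. This is at least $(1+\kappa)c_*(1+e^{-\nu P/2})$ once $P$ is large in terms of $\nu$.
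\end{proof}

\begin{theorem}\label{blow}
Assume that $\gamma(\gamma-\delta)>c_*$. There are $N\in\mathbb N$, $p_0\in(1,+\infty)$ and $\nu>0$, depending only on $\gamma$ and $\delta$, with the following property. Let $p_0\le p\le+\infty$, and let $\rho,\eta,\epsilon$ be as in $(H)$ with $\theta(t)\to0$. Then there are a maximally $\rho$-comonotone operator $\A$ on $\ell_N^p$ with $\zer\A=\{0\}$ and a trajectory of \eqref{DS} such that
$$\liminf_{t\to+\infty}\ \|x(t)\|_p\,\exp\Big(-\nu\gamma\int_{t_0}^t\sqrt{\epsilon(\tau)}\,d\tau\Big)>0.$$
In particular $\|x(t)\|_p\to+\infty$.
\end{theorem}

\begin{proof}
Take $a,\kappa,K,\nu_0$ from Lemma \ref{family}. Let $0<\nu\le\min\{\nu_0,\frac a2,\frac12\}$, with the corresponding $P$, $\mathcal F$ and $\Phi$. The value of $\nu$ is fixed in Step 2. Constants $C$ depend only on $\gamma$ and $\delta$, and not on $\nu$, $P$ or $N$.

\emph{Step 1: the curve.} By the Arzel\`a--Ascoli theorem, $\mathcal F$ contains a finite $\nu^2$-net $f_1,\dots,f_N$ for the norm $|\cdot|_\omega$. Put $\f=(f_1,\dots,f_N)$. The set $\mathcal F$ is translation invariant, so \eqref{dual} and Lemma \ref{family} give
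\begin{equation}\label{low}
\|D_{s,h}\f\|_\infty\ge\Phi(h)-\nu^2d(h)\ge(1-\nu^2)\Phi(h)\qquad(s\in\R,\ h>0).
\end{equation}
Letting $h\to+\infty$, we see that $c_*/2\le\|\f(s)\|_\infty\le K$.

Let $s_1$ be any time such that $\theta_1:=\sup_{s\ge s_1}\theta(s)\le\nu^2$, and put
$$x(s)=e^{\nu s}\f(s)\qquad(s\ge s_1).$$
Let $\zeta_0=c(\f-M\f)$, and let $z=e^{\nu s}\zeta$ solve the second equation of \eqref{FO} with $\zeta(s_1)=\zeta_0(s_1)$. Then
$$\zeta'+(1+\nu-2\theta)\zeta=(c-\gamma^2\theta)(\f'+\nu\f),\qquad\zeta_0'+\zeta_0=c\f'.$$
Since $\theta\le\nu^2$ and $1+\nu-2\theta\ge1$, the difference $\zeta-\zeta_0$ and its derivative are bounded by $C\nu$ in $\ell^\infty_N$. The function $v$ of \eqref{goal} is
$$v=e^{\nu s}\big(L\f-\gamma^2\f'+\zeta-\zeta_0-\gamma^2\nu\f\big).$$

With $\epsilon$ regarded as a function of $s$, and $\log0=-\infty$, define
$$\phi(y)=\epsilon\big(\max\{s_1,\nu^{-1}\log\|y\|_\infty\}\big)\quad(y\in\R^N),\qquad\chi(s)=\frac{\epsilon(s)}{\phi(x(s))}\quad(s\ge s_1).$$
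The function $\max\{s_1,s+\nu^{-1}\log\|\f(s)\|_\infty\}$ is $C/\nu$-Lipschitz and differs from $s$ by at most $C/\nu$. Also $\log\epsilon$ is $2\theta_1$-Lipschitz on $[s_1,+\infty)$. So the supremum norm and the Lipschitz constant of $\log\chi$ are at most $C\theta_1/\nu\le C\nu$. It follows that
\begin{equation}\label{rem}
\chi v=e^{\nu s}\big(L\f-\gamma^2\f'+\mathbf r\big),\qquad|r_i|_\omega\le C\nu\quad(1\le i\le N),
\end{equation}
where the remainder $\mathbf r$ is extended to $s<s_1$ by its value at $s_1$.

\emph{Step 2: a strict contraction.} Let $\tilde\f=\f-\nu(L\f-\gamma^2\f'+\mathbf r)$ and $\tau=\nu\gamma^2/(1-\nu/a)$. Then
$$\tilde f_i=\frac\nu a\,(f_i-aLf_i)+\Big(1-\frac\nu a\Big)(f_i+\tau f_i')-\nu r_i.$$
The $C^3$ bound gives $|f_i+\tau f_i'-f_i(\cdot+\tau)|_\omega\le C\nu^2$, and $f_i(\cdot+\tau)\in\mathcal F$. By \eqref{dual}, \eqref{rem} and Lemma \ref{family},
$$\|D_{s,h}\tilde\f\|_\infty\le\Big(\frac\nu a+C\nu^2\Big)d(h)+\Big(1-\frac\nu a\Big)\Phi(h)\le\Big(1-\frac{\kappa\nu}{a(1+\kappa)}+C\nu^2\Big)\Phi(h).$$
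Now fix $\nu$ so small that the last bracket equals $\alpha(1-\nu^2)$ with $\alpha<1$. The numbers $\nu$, $N$ and $\alpha$ depend only on $\gamma$ and $\delta$. By \eqref{low},
$$\|D_{s,h}\tilde\f\|_\infty\le\alpha\|D_{s,h}\f\|_\infty,\qquad\|\tilde\f(s)\|_\infty\le\alpha\|\f(s)\|_\infty,$$
where the second inequality is the limit $h\to+\infty$ of the first. Since $x(s)-x(s-h)=e^{\nu s}D_{s,h}\f$, the formulas
$$T0=0,\qquad Tx(s)=e^{\nu s}\tilde\f(s)=x(s)-\nu\chi(s)v(s)\quad(s\ge s_1)$$
define an $\alpha$-Lipschitz map on a subset of $\ell^\infty_N$. Extend it to $\ell_N^\infty$ by McShane's theorem.

Choose $p_0\in(1,+\infty)$ with $\alpha_1:=N^{1/p_0}\alpha<1$. Then $T$ is $\alpha_1$-Lipschitz on $\ell^p_N$ for every $p\ge p_0$.

\emph{Step 3: the operator.} Let $\alpha_2=\frac12(1+\alpha_1)$. The conditions
$$\frac{4N\theta_1}{\nu}\le\alpha_2-\alpha_1,\qquad\frac{\epsilon(s_1)}\nu\le\min\Big\{1,\frac{1-\alpha_2}{8\lambda}\Big\}$$
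do not involve $T$ and hold for all large $s_1$. So we may assume that $s_1$ was chosen to satisfy them. Define
$$F(y)=\psi(y)(y-Ty),\qquad\psi:=\phi/\nu\in(0,1].$$
Then $Fx(s)=\epsilon(s)v(s)$ for $s\ge s_1$, and $0$ is the only zero of $F$. It remains to write $F=B_\lambda$ with $B$ $m$-accretive on $\ell_N^p$. Operator norms below refer to $\ell^p_N$.

The maps $\psi$ and $T$ are locally Lipschitz. For almost every $y$ and all $\xi\in\R^N$,
$$|D\log\psi(y)\,\xi|\le\frac{2\theta_1\|\xi\|_p}{\nu\|y\|_\infty},\qquad\|y-Ty\|_p\le2N\|y\|_\infty.$$
Hence $DF=\psi\,(Id-U)$ with $\|U\|\le\alpha_2$ almost everywhere. In particular, $\lambda F$ is Lipschitz with constant $\frac14(1-\alpha_2)$. So $Id-\lambda F$ is a bi-Lipschitz bijection of $\R^N$, and
$$\|(Id-\lambda DF)^{-1}-Id\|\le\tfrac12(1-\alpha_2).$$
Put $B=F\circ(Id-\lambda F)^{-1}$. For almost every $y$, the derivative of $B$ at $y-\lambda Fy$ is
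$$\psi\,(Id-U)(Id-\lambda DF)^{-1}=\psi\,(Id-\tilde U),\qquad\|\tilde U\|\le\alpha_2+2\cdot\tfrac12(1-\alpha_2)=1.$$
Thus $\|Id-DB\|\le(1-\psi)+\psi=1$ almost everywhere. The Lipschitz map $Id-B$ is therefore nonexpansive, and $B$ is $m$-accretive. Finally, $B(y-\lambda Fy)=Fy$ means that $B_\lambda=F$, so \eqref{goal} holds. The growth estimate follows from $\|x(s)\|_p\ge\frac12c_*e^{\nu s}$.
\end{proof}

At the critical order the mechanism is different. One coordinate of the trajectory stays at distance of order $\epsilon$ from its limit and serves as a clock. Through this clock, the operator acts on the other coordinates as if it depended on time.

\begin{theorem}\label{critex}
Let $\epsilon$ be given by \eqref{q2} with $\hat c>\frac12$, and let $\rho,\eta$ be as in $(H)$. There are $N\in\mathbb N$ and a maximally $\rho$-comonotone operator $\A$ on $\ell^\infty_{2N}$ such that $x_\mu$ converges to a zero of $\A$ as $\mu\to0$, while some bounded trajectory of \eqref{DS} has no limit.
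\end{theorem}

\begin{proof}
\emph{Step 1: a periodic curve.} For a smooth $1$-periodic function $f$, put
$$\zeta(s)=\hat c\Big(f(s)-\int_0^\infty be^{-br}f(s-r)\,dr\Big),\qquad w=\zeta-f-\gamma^2f'.$$
Then $\zeta'+b\zeta=\hat cf'$. Choose $f$ with $f(0)=1$ and $|f|<1$ off $\mathbb Z$, so that $f'(0)=0$. If $f$ is close to $-1$ outside a small neighbourhood of $\mathbb Z$, then $w(0)$ is close to $2\hat c-1$. We may therefore assume that $w(0)>0$.

Let $V$ be a $1$-periodic open neighbourhood of $\mathbb Z$ on which $w>0$ and $f>\frac12$. Choose $\sigma\in(0,\frac13)$ with $|f|\le1-3\sigma$ off $V$. Then choose $N$ so that $\max_{1\le i\le N}f(s+i/N)\ge1-\sigma$ for all $s$. Put $\f(s)=(f(s+i/N))_{i=1}^N$ and $\mathbf w(s)=(w(s+i/N))_{i=1}^N$.

For $0\le\tau\le\tau_0:=\sigma/\sup|w|$, the norm $\|\f(s)-\tau\mathbf w(s)\|_\infty$ is the maximum of $(f-\tau w)(s+i/N)$ over those $i$ with $s+i/N\in V$. Hence, for every $s$,
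\begin{equation}\label{mono}
\tau\mapsto\|\f(s)-\tau\mathbf w(s)\|_\infty\quad\text{is nonincreasing on }[0,\tau_0].
\end{equation}

\emph{Step 2: the clock.} Let $u(s)=1-(1+\lambda)\epsilon(s)$. Let $\zeta_0$ solve $\zeta_0'+b\zeta_0=\hat cu'$, and put $v_0=\zeta_0-u-\gamma^2u'$. Since $\epsilon'=-2\theta\epsilon$ and $b>0$, we have $v_0\to-1$ and $v_0'\to0$ as $s\to+\infty$. Consequently
\begin{equation}\label{clock}
(u-\lambda\epsilon v_0)'=-(1+o(1))\,\epsilon',\qquad\big(u-(1+\lambda)\epsilon v_0\big)'=o(\epsilon').
\end{equation}

Give $\R\times\R^N$ the norm $|y_0|+\|y\|_\infty$. The linear isometry $(y_0,y)\mapsto(y_0+y_i,y_0-y_i)_{i=1}^N$ identifies it with a subspace of $\ell^\infty_{2N}$. Fix $\xi>0$ with $\xi\big(\sup|w|+\frac1{2\theta}\sup|w'|\big)\le\frac12$, so that $\xi\|(\epsilon\mathbf w)'\|_\infty\le-\frac12\epsilon'$. For $j\in\{0,1\}$ define
$$x^j=(u,\,j\xi\f),\qquad v^j=(v_0,\,j\xi\mathbf w).$$
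Then $z^j=(\zeta_0,\,j\xi\,(\zeta(\cdot+i/N))_{i=1}^N)$ solves the second equation of \eqref{FO} for $x^j$, and $v^j=z^j-x^j-\gamma^2(x^j)'$.

\emph{Step 3: the operator.} We claim that, for $s_1$ large, the assignment
$$T:\ x^j(s)-\lambda\epsilon(s)v^j(s)\longmapsto x^j(s)-(1+\lambda)\epsilon(s)v^j(s)\qquad(s\ge s_1,\ j\in\{0,1\})$$
does not increase distances, so that it is a well-defined nonexpansive map. Take two points, with parameters $(s,j)$ and $(\tilde s,\tilde\jmath)$, and let $\Delta=|\epsilon(s)-\epsilon(\tilde s)|$. By \eqref{clock}, the distance between their first components decreases by at least $\Delta/2$. The distance between their second components behaves as follows.
\begin{itemize}
\item If $j=\tilde\jmath=0$, it remains zero.
\item If $j\neq\tilde\jmath$, it does not increase, by \eqref{mono}, provided that $(1+\lambda)\epsilon(s_1)\le\tau_0$.
\item If $j=\tilde\jmath=1$, it increases by at most $\xi\|\epsilon(s)\mathbf w(s)-\epsilon(\tilde s)\mathbf w(\tilde s)\|_\infty\le\Delta/2$.
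\end{itemize}
This proves the claim.

Extend $T$ to $\ell_{2N}^\infty$ by McShane's theorem, and put $B=Id-T$. Then $B(x^j-\lambda\epsilon v^j)=\epsilon v^j$, which is \eqref{goal}. So both $x^0$ and $x^1$ extend to trajectories. The trajectory $x^1$ is bounded and has no limit, because $\f$ is periodic and not constant.

Finally, for large $s$ the number $\mu(s)=-\epsilon(s)v_0(s)/u(s)$ is positive, and $\A_\eta x^0(s)=-\mu(s)x^0(s)$. Thus $x_{\mu(s)}=x^0(s)$. Since $\mu(s)$ is continuous and tends to $0$, it follows that $x_\mu\to(1,0)$ as $\mu\to0$. By the continuity of $\A_\eta$, this limit is a zero of $\A$.
\end{proof}

\begin{example}
Let $\gamma=1$, so that the threshold in Theorem \ref{main} is $\delta=1-c_*=0.2031\ldots$, and let $\epsilon(t)=t^{-q}$ with $0<q<2$. For $\delta=\frac15$, all trajectories converge in every Hilbert space, but there is an unbounded one in some $\ell^p_N$. For $\delta=\frac14$, all trajectories follow the Tikhonov curve in every Banach space. With the same $\delta=\frac14$, this property fails for $\epsilon(t)=\epsilon_0t^{-2}$ whenever $\epsilon_0>16$.
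\end{example}

\begin{remark}
Besides the two equality cases, we leave open the value of the threshold for a fixed $p\ne2$. We also do not know whether the constant $\frac12$ in Theorem \ref{crit} remains optimal within the class of uniformly smooth spaces.
\end{remark}

\end{document}
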